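# Short proofs of global convergence and rapid infeasibility detection for a primal-dual interior-point method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Liu and Sun proposed an interior-point method for nonlinear programs and stated that it converges globally and detects infeasibility at a quadratic rate. We give short, self-contained proofs of corrected forms of both theorems. Corrections are unavoidable, since explicit runs of the method show that both are false as printed. The local theory follows from one linear identity, with no path of perturbed solutions and no implicit function theorem. The global theory follows from the single iteration in which the penalty test forces the scaling parameter down. We also give an admissible normal step for which quadratic detection of infeasibility is guaranteed.

## 1. Introduction

We consider the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad c_i(x)\le 0,\quad i=1,\dots,m, \tag{1.1}$$

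where $f$ and the $c_i$ are twice continuously differentiable on $\mathbb R^n$. A method for (1.1) should find a Karush-Kuhn-Tucker (KKT) point or else recognize quickly that it cannot. Byrd, Curtis and Nocedal [3] and Burke, Curtis and Wang [2] obtained rapid detection of infeasibility for SQP methods, and Armand and Tran [1] for an augmented Lagrangian method.

Dai, Liu and Sun [5] designed an interior-point method with the same aim. Their central results are rapid detection [5, Theorem 5.12] and global convergence [5, Theorem 4.10]. Their local analysis constructs two paths by the implicit function theorem and uses seven lemmas, five of them stated without proof. Their global analysis uses five further lemmas. The later papers [6, 7] analyze different algorithms, and we know of no other proof for the method of [5].

Neither theorem can be proved verbatim, as Section 6 shows. We prove the following.

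- **Rapid detection.** Theorem 5.4 gives the quadratic and superlinear conclusions of [5, Theorem 5.12] under three additional conditions on the step and the parameters, none of which can be deleted. Theorem 5.5 obtains the quadratic rate from an explicit normal step and parameter rule.
- **Global convergence.** Theorem 4.5 gives the full conclusion of [5, Theorem 4.10] once the exponent $1/2$ in one threshold is replaced by any larger number. For the exponent $1/2$ it gives the same conclusion, except that the singular limit point may be infeasible. This exception does occur. Three conventions on reading [5] are stated after Algorithm 3.2 and Assumption 4.2.

Rapid convergence to a KKT point comes from the same identity as rapid detection.

Several ideas are borrowed. The method, the subproblem and the reset are those of [5]. Bounding slacks through their running maximum is due to Byrd, Gilbert and Nocedal [4]; see also [6, Lemma 4.2]. Comparing a Newton step directly with the limit point is standard for smoothing Newton methods [9]. Our nonsingularity argument adapts the usual one for KKT matrices [8, Lemma 16.1]. No result of these works is assumed.

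Sections 2 and 3 describe the method. Sections 4 and 5 contain the global and local proofs and are independent of each other. Section 6 gives the counterexamples, which the proofs do not use.

Throughout, $A$ is the matrix with columns $a_i=\nabla c_i(x)$, the norm is Euclidean, and $c_+=\max(c,0)$. The letter $C$ denotes a positive constant that may change from line to line. Iteration indices are omitted when possible.

## 2. The two-parameter primal-dual system

For $z=(x,u)\in\mathbb R^{n+m}$ and parameters $\beta,\rho>0$, put

$$\mu=\rho\beta,\quad v=\rho u,\quad t=c+v,\quad w_i=\sqrt{t_i^2+4\mu},\quad \lambda=\frac{w+t}2,\quad y=\frac{w-t}2 .$$

The multipliers $\lambda$ and the slacks $y$ are positive. The method seeks zeros of

$$\phi=(\rho\nabla f+A\lambda,\ \rho r),\qquad\text{where } r=c+y=\lambda-v .$$

Let $\nu_i=\lambda_i/w_i\in(0,1)$, $N=\operatorname{diag}(\nu)$ and $\kappa_i=\mu/w_i$. From $w=\lambda+y$ and $t=\lambda-y$ we get

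$$\lambda_iy_i=\mu,\qquad \kappa_i=\nu_iy_i=(1-\nu_i)\lambda_i\le\tfrac12\sqrt\mu,\qquad \lambda=Nt+2\kappa. \tag{2.1}$$

Along a direction $d=(d_x,d_u)$, with $d_v=\rho d_u$, the derivative of $t$ is $s(d)=A^Td_x+d_v$. Since $dy_i/dt_i=-y_i/w_i=\nu_i-1$, the Jacobian $R^T$ of $r$ is given by

$$R^Td=A^Td_x-(I-N)s(d),\qquad Rb=(ANb,\ -\rho(I-N)b). \tag{2.2}$$

In particular, $R$ has full column rank.

The *reset* replaces $u_i$ by $\min\{u_i,-\beta/c_i\}$ whenever $c_i<0$. The next lemma slightly extends observations in [5].

**Lemma 2.1.**

1. The reset replaces $y$ by $\max(y,-c)$, so that $r\ge0$ afterwards.
2. Suppose $r\ge0$ and $\rho$ is lowered to $\rho'$, with $z$ and $\beta$ fixed. Then the new values satisfy $0\le r'\le r$ and $y_i/y_i'\le1+y_ir_i/\mu'$.

*Proof.* The slack $y_i$ is the zero of the increasing function $\psi_\rho(\tau)=c_i+\tau-\rho(\beta/\tau-u_i)$ on $\tau>0$. If $c_i<0$, then $\psi_\rho(-c_i)=\rho(u_i+\beta/c_i)$, so $r_i$ has the sign of $-\beta/c_i-u_i$. This proves (1), and shows that the condition $r\ge0$ does not depend on $\rho$.

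Next, $\psi_{\rho'}(y_i)=(1-\rho'/\rho)r_i\ge0$, so $y'\le y$ and $r'\le r$. Finally, $\beta/y_i'=u_i+r_i'/\rho'\le\beta/y_i+r_i/\rho'$. ∎

## 3. The algorithm

**3.1. The quadratic programming subproblem.** The barrier function $\varphi=\rho f-\mu\sum\ln y_i$ has derivative $\ell(d)=\rho\nabla f^Td_x+\kappa^Ts(d)$. Given a symmetric matrix $H$ and a *normal step* $d^c$, the search direction solves

$$\min\ q(d)=\ell(d)+\tfrac12\|d\|_Q^2\quad\text{s.t.}\quad R^Td=R^Td^c, \tag{3.1}$$

where $\|d\|_Q^2$ denotes the quadratic form $d_x^THd_x+\mu\sum_i(s_i(d)/w_i)^2$. Define

$$g(d)=\lambda+Ns(d),\qquad \Gamma(d)=\rho\nabla f+Hd_x+Ag(d),\qquad M=H+\sum_i\frac{\lambda_i}{y_i}a_ia_i^T .$$

**Lemma 3.1.** A feasible $d$ is stationary for (3.1) if and only if $\Gamma(d)=0$. In that case, with $p=d^c_x-d_x$,

$$Mp=\Gamma(d^c),\qquad q(d^c)-q(d)=\tfrac12\|d^c-d\|_Q^2=\tfrac12p^TMp .$$

*Proof.* By (2.2), a null vector of $R^T$ has an arbitrary $x$-part $p$, and has $s_i=w_ia_i^Tp/y_i$. Substitute this and use $\mu/y_i=\lambda_i$. Along such a vector, $q$ has first derivative $\Gamma(d)^Tp$ and second derivative $p^TMp$, and $\Gamma$ has derivative $Mp$. ∎

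**3.2. The merit function.** For $\xi\in(0,1]$ and the solution $d$ of (3.1), put

$$\Phi_\xi=\xi\varphi+\|r\|,\qquad \Delta=\|r\|-\|r+R^Td^c\|,\qquad \pi=\xi\ell(d)-\Delta .$$

Taylor's theorem and convexity of the norm give

$$\Phi_\xi(z+\alpha d)-\Phi_\xi(z)\le\alpha\pi+C\alpha^2\|d\|^2\qquad(0\le\alpha\le1). \tag{3.2}$$

For fixed $\beta$ and $\rho$, the constant is uniform for $(z,d)$ in a compact set. By Lemma 2.1(1), the reset does not increase $\Phi_\xi$.

**3.3. The framework.**

**Algorithm 3.2.**

*Step 1.* Choose $z_0$, $\beta_0,\rho_0>0$, $\delta\in(0,1)$, $\sigma\in(0,\frac12)$, $\omega\ge\frac12$, and a positive function $\theta$ with $\theta(\beta)\to0$ as $\beta\to0$. Set $l=0$.

*Step 2 (inner algorithm).* Use $\beta=\beta_l$ and $\rho=\rho_l$. Set $z=z_l$ and $\xi=1$, and apply the reset.

- *Step 2.1.* Choose $H$ and $d^c$, and solve (3.1).
- *Step 2.2.* Halve $\xi$ as long as the *penalty test* $\xi q(d)\le\delta\Delta$ fails.
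- *Step 2.3.* Take the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with $\Phi_\xi(z+\alpha d)-\Phi_\xi(z)\le\sigma\alpha\pi$. Replace $z$ by $z+\alpha d$ and apply the reset.

*Step 3.* If $\|\phi(z)\|_\infty\le\rho\,\theta(\beta)$, choose $\beta_{l+1}\in(0,0.1\beta]$ and keep $\rho$. Otherwise, if $\xi\le0.1\min(\rho^\omega,1)$, choose $\rho_{l+1}\in(0,\xi\rho]$ and keep $\beta$. In either case set $z_{l+1}=z$, increase $l$ and go to Step 2. If neither condition holds, go to Step 2.1.

For $\omega=\frac12$ this is [5, Algorithm 3.4] with zero tolerance, under two conventions.

- The text of [5] allows arbitrary extra decreases of $\xi$, which would let $\rho$ be lowered at points with no stationarity at all. We decrease $\xi$ only as needed. Any fixed ratio could replace one half.
- We also reset the starting point of the inner algorithm. Then $r\ge0$ at every iterate, as [5, Theorem 4.9] asserts.

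## 4. Global convergence

**Definition 4.1.** An infeasible point $x^*$ is an *infeasible stationary point* if $A(x^*)c(x^*)_+=0$. A point $x^*$ is *degenerate* if $A(x^*)b=0$ for some nonzero $b\ge0$ with $b_i=0$ whenever $c_i(x^*)<0$. A feasible degenerate point is a *singular stationary point*.

Since $y\ge-c$ at all iterates, a limit $x^*$ of iterates is degenerate whenever there are unit vectors $b\ge0$ along them with

$$Ab\to0\qquad\text{and}\qquad b_iy_i\to0\ \text{ for all } i. \tag{4.1}$$

**Assumption 4.2.** There are $\gamma,\eta_1,\eta_2>0$ such that, over all iterations:

1. the points $x$ are bounded;
2. the matrices $H$ are bounded and $H\succeq\rho\gamma I$;
3. $\|d^c\|\le\eta_1\|Rr\|$, and $\Delta\ge\eta_2\|Rr\|^2/\|r\|$ if $r\ne0$.

This is [5, Assumption 4.3]. Our third convention is that its bounds do not depend on $l$.

**4.1. Termination of the inner algorithm.**

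**Theorem 4.3.** Under Assumption 4.2, the inner algorithm is well defined and terminates.

*Proof.* If $r\neq0$ then $\Delta>0$, and if $r=0$ then $d^c=0$ and $q(d)\le0$. So Step 2.2 ends, and the penalty test then reads

$$-\pi\ge(1-\delta)\Delta+\tfrac12\xi\|d\|_Q^2. \tag{4.2}$$

By (3.2), Step 2.3 ends as well.

Suppose the inner algorithm never stops. Then $\xi$ stays above its threshold, so it is eventually constant, and from then on $\Phi_\xi$ does not increase. Since $\Phi_\xi\ge\|y\|-\xi\mu\sum\ln y_i-C$, each $y_i$ is bounded above and away from zero. As $\rho u_i=\mu/y_i-y_i-c_i$, the iterates $z$ lie in a compact set.

On this set $\|Rr\|\ge\|r\|/C$, and $\|\cdot\|_Q$ is uniformly equivalent to $\|\cdot\|$. Hence $q(d)\le q(d^c)$ bounds $d$, and (4.2) gives $-\pi\ge(\|r\|+\|d\|^2)/C$. By (3.2), the step sizes are bounded away from zero. Since $\Phi_\xi$ is bounded below, $r\to0$ and $d\to0$. Now $\Gamma(d)=0$ gives $\phi\to0$, so Step 3 stops the inner algorithm, a contradiction. ∎

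**4.2. Convergence of the whole algorithm.**

**Lemma 4.4.** Suppose Assumption 4.2 holds and no limit point of $\{x_l\}$ is a singular stationary point. Then $y$ and $r$ are bounded over all iterations.

*Proof.* Call a maximal stretch of iterations with the same $\beta$ a *stage*. At the ends of stages $\|r\|_\infty\le\theta(\beta)$, and $y$ and $A\lambda$ are bounded. If $\lambda$ were unbounded at these points, then $b=\lambda/\|\lambda\|$ would satisfy (4.1) along a subsequence on which $c\le r\to0$. This would give a singular stationary limit point. Lowering $\beta$ and resetting keep $y$ and $\lambda$ bounded. So every stage starts with $\mu/C\le y_i\le C$.

Fix a finite initial part of a stage. Let $Y$ be the largest of $1$ and all values of $y_i$ and $\|r\|$ at its iterates. With $\underline f$ a lower bound for $f$ on the iterates, put

$$\Psi=\|r\|+\xi\rho\Big(f-\underline f+\beta\sum_i\ln(Y/y_i)\Big).$$

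Initially $\Psi\le C(1+\ln Y)$. Step 2.2 does not increase $\Psi$, because the bracket is nonnegative. Neither does Step 2.3, because $\Psi-\Phi_\xi$ is constant there. When $\rho$ drops to $\rho'\le\xi\rho$ and $\xi$ returns to $1$, Lemma 2.1(2) shows that $\Psi$ grows by at most

$$m\mu'\ln(1+Y^2/\mu')\le m\big(2\mu'\ln Y+\sqrt{\mu'}\big).$$

Since $\mu_l\le10^{-l}\mu_0$, summation gives $\|r\|\le\Psi\le C(1+\ln Y)$. As $y=r-c$, we obtain $Y\le C(1+\ln Y)$, with $C$ independent of the stage and of the chosen part. This bounds $Y$. ∎

**Theorem 4.5.** Under Assumption 4.2, one of the following holds.

1. $\rho_l$ is eventually constant, $\beta_l\to0$, and every limit point of $\{(x_l,u_l)\}$ is a KKT pair of (1.1).
2. $\rho_l\to0$, and $\{x_l\}$ has a limit point that is an infeasible stationary point or is degenerate.

If $\omega>\frac12$, or if $\beta_l\to0$, then "degenerate" can be replaced by "a singular stationary point".

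*Proof.* If $\rho$ is lowered finitely often, then $\beta_l\to0$ and $\phi\to0$ at the outer iterates. Along a subsequence converging to $(x^*,u^*)$, we have $\lambda\to\rho u^*$ and $y\to-c(x^*)$. The KKT conditions follow from $\lambda,y>0$, $\lambda_iy_i\to0$ and $\rho\nabla f+A\lambda\to0$.

Otherwise $\rho_l\to0$. We may assume that no limit point is a singular stationary point, so Lemma 4.4 applies. Let $x^*$ be the limit of any convergent subsequence of the points $x_{l+1}$ at which $\rho$ is lowered. All quantities below refer to the last inner iteration before such a point.

Put $G=\|Rr\|$ and $\epsilon=\rho+\|\kappa\|=O(\sqrt\rho)$. Then $|\ell(d^c)|\le C\epsilon G$ and $\|d^c\|_Q\le CG$. In this iteration the penalty test failed for some $\xi\le0.2\rho^\omega$. Hence $q(d)>0$, $r\neq0$, and

$$\delta\eta_2\,\frac{G^2}{\|r\|}\le\delta\Delta<0.2\rho^\omega q(d^c)\le C\rho^\omega(\epsilon G+G^2).$$

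Since $\|r\|$ is bounded, the last term can be absorbed on the left, leaving

$$G/\|r\|=O(\rho^\omega\epsilon)=O(\rho). \tag{4.3}$$

Because $q(d)>0$, Lemma 3.1 now gives

$$\|d\|_Q\le\|d^c\|_Q+\sqrt{2q(d^c)}=O(\rho^{3/4}). \tag{4.4}$$

Thus $d_x=O(\rho^{1/4})$, and the points $x$ also converge to $x^*$.

*Case A: $\rho^\omega\epsilon=o(\rho)$.* By (2.1), this holds if $\omega>\frac12$ or $\beta_l\to0$. For $b=r/\|r\|$, (4.3) gives $Rb=o(\rho)$. By (2.2), $(I-N)b\to0$ and $Ab\to0$. Also $b_iy_i=b_i\kappa_i+(1-\nu_i)b_iy_i\to0$. So $x^*$ is degenerate by (4.1), and hence infeasible. Multiplying by $\|r\|$ gives $Ar\to0$ and $r_iy_i\to0$. Since $r,y\ge0$ and $r-y=c$, we get $r\to c(x^*)_+$. Therefore $x^*$ is an infeasible stationary point.

*Case B: otherwise.* Along a subsequence $\|\kappa\|\ge\sqrt\rho/C$, so $\|\lambda\|\ge\sqrt\rho/C$ and $\mu\ge\rho/C$ by (2.1). Then (4.4) gives $Hd_x=O(\rho^{3/4})$ and $g_i(d)=\lambda_i(1+s_i/w_i)=\lambda_i(1+o(1))$. Dividing $\Gamma(d)=0$ by $\|\lambda\|$ shows that $b=\lambda/\|\lambda\|$ satisfies $Ab\to0$. Also $b_iy_i=\mu/\|\lambda\|\to0$. So $x^*$ is degenerate. ∎

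## 5. Local convergence

This section applies to any sequence $(z_l,\beta_l,\rho_l)$ with $\beta_l$ bounded, and to the solutions $d$ of (3.1) at these points. It does not depend on $\omega$ or on our conventions. As in [5], the results concern the full step $d$.

**Assumption 5.1.**

1. $(x_l,v_l,\nu_l,\rho_l)\to(x^*,v^*,\nu^*,\rho^*)$, and one of two cases holds:
   - (K) $\rho_l=\rho^*>0$, $\beta_l\to0$, and $z^*=(x^*,v^*/\rho^*)$ is a KKT pair;
   - (I) $\rho^*=0$, $v^*=0$, and $x^*$ is an infeasible stationary point.
2. The second derivatives are Lipschitz near $x^*$, and $H=\rho\nabla^2f+\sum\lambda_i\nabla^2c_i$, with limit $H^*$.
3. The gradients $a_i(x^*)$ with $i\in S=\{i:c_i(x^*)=0,\ \nu_i^*>0\}$ are linearly independent.
4. $p^TH^*p>0$ for every $p\ne0$ orthogonal to these gradients.
5. Either $H^*\succeq0$, or $\nu_i^*=1$ for all $i\in S$.

Items (1)–(4) are [5, Assumptions 5.1, 5.2 and 5.7], with the exact Hessian that the proofs there use. Item (5) follows from the standing Assumption 4.2(2). It also holds whenever no component of $t^*=c(x^*)+v^*$ vanishes.

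In both cases $\lambda\to\lambda^*=t_+^*$ and $\rho^*\nabla f(x^*)+A(x^*)\lambda^*=0$. Let $J=\{1,\dots,m\}$ in case (K) and $J=S$ in case (I). Then $\lambda_J^*=v_J^*$, and $\nu_i^*=0$ on $J\setminus S$. Put

$$e=x-x^*,\qquad e^+=e+d_x,\qquad h=v+d_v-v^*,\qquad B=H+ANA^T,$$

$$\hat r=(r+R^Td^c)_J,\qquad \zeta=\sum_{i\notin J}\nu_ih_ia_i,\qquad \epsilon=\|e\|\big(\|e\|+\|v-v^*\|\big)+|\rho-\rho^*|+\|\kappa\| .$$

**Lemma 5.2.** Under Assumption 5.1,

$$\begin{pmatrix}B&A_JN_J\\ N_JA_J^T&N_J-I\end{pmatrix}\begin{pmatrix}e^+\\ h_J\end{pmatrix}=\begin{pmatrix}-\zeta\\ \hat r\end{pmatrix}+O(\epsilon), \tag{5.1}$$

and the matrix converges to a nonsingular limit.

*Proof.* By (2.1), $\nu_it_i^*-\lambda_i^*$ equals $0$, $-t_i^*\kappa_i/\lambda_i$ or $t_i^*\kappa_i/y_i$, according as $t_i^*$ is zero, positive or negative. It is therefore $O(\kappa_i)$, and $\lambda=Nt+2\kappa$ gives

$$\lambda-\lambda^*=N(t-t^*)+O(\|\kappa\|). \tag{5.2}$$

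Adding $Ns(d)$ and using $c(x)-c(x^*)=A^Te+O(\|e\|^2)$, we get

$$g(d)-\lambda^*=N(A^Te^++h)+O(\epsilon). \tag{5.3}$$

Taylor's theorem and (5.2) give $\rho\nabla f+A\lambda^*=H^*e+O(\epsilon)=He+O(\epsilon)$. So $\Gamma(d)=0$ becomes

$$He^++A(g(d)-\lambda^*)=O(\epsilon).$$

By (2.2), $r+R^Td=g(d)-v-d_v$, so $\hat r=(g(d)-\lambda^*-h)_J$. Substituting (5.3) into these two relations proves (5.1).

Let $(p,\chi)$ be a null vector of the limit matrix, and evaluate all gradients at $x^*$. The second row says $\nu_i^*(a_i^Tp+\chi_i)=\chi_i$. So $\chi_i=0$ on $J\setminus S$, and $a_i^Tp=\chi_i(1-\nu_i^*)/\nu_i^*$ on $S$. The first row becomes

$$H^*p+\sum_{i\in S}\chi_ia_i+\sum_{i\notin J}\nu_i^*(a_i^Tp)a_i=0 .$$

Multiplying by $p^T$ gives

$$p^TH^*p+\sum_{i\in S}\frac{1-\nu_i^*}{\nu_i^*}\chi_i^2+\sum_{i\notin J}\nu_i^*(a_i^Tp)^2=0 .$$

By (4) and (5) the first term is nonnegative, so every term vanishes. Hence $a_i^Tp=0$ on $S$. Then $p=0$ by (4), and $\chi=0$ by (3). ∎

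We shall use two further facts, the second of which follows from (5.2) and $r=\lambda-v$:

$$\kappa_i=O(\mu)\ \text{ if } t_i^*\ne0,\qquad r_J=O(\|e\|+\|v-v^*\|+\|\kappa\|). \tag{5.4}$$

The *superlinear version* of a statement below replaces each $O(X^2)$ by $o(X)$, in both hypotheses and conclusion.

**5.1. Rapid convergence to a KKT point.**

**Theorem 5.3.** Let Assumption 5.1 hold in case (K), and put $E=\|z-z^*\|$. Suppose that $\beta=O(E^2)$, that $\hat r=O(\|r\|^2)$, and that $\kappa_i=O(E^2)$ whenever $t_i^*=0$. Then $\|z+d-z^*\|=O(E^2)$. The superlinear version also holds.

*Proof.* Here $\zeta=0$. By (5.4), $\epsilon$ and $\hat r$ are $O(E^2)$, respectively $o(E)$. Apply Lemma 5.2. ∎

The condition on $\kappa_i$ is absent from [5, Theorem 5.6]. It is void under strict complementarity.

**5.2. Rapid convergence to an infeasible stationary point.**

**Theorem 5.4.** Let Assumption 5.1 hold in case (I). Suppose, as in [5], that $\rho=O(\|e\|^2)$ and $\hat r=O(\|r_J\|^2)$. Suppose also that

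- (a) $\rho u=O(\|e\|)$;
- (b) $\kappa_i=O(\|e\|^2)$ whenever $c_i(x^*)=0$;
- (c) $\zeta=O(\|e\|^2)$.

Then

$$\|x+d_x-x^*\|+\|h_J\|=O(\|x-x^*\|^2).$$

Conversely, under the other hypotheses this conclusion implies (c). The superlinear version also holds.

*Proof.* By (a), (b) and (5.4), $\epsilon$ and $\hat r$ are $O(\|e\|^2)$, respectively $o(\|e\|)$. Both directions follow from Lemma 5.2. ∎

Condition (a) is automatic if $u_l$ is bounded, and (b) is void if no constraint vanishes at $x^*$. Condition (c) is the main omission in [5], whose hypothesis on $d^c$ says nothing about the violated constraints. A Newton-type normal step makes it unnecessary to assume (c).

**Theorem 5.5.** Let Assumption 5.1 hold in case (I), with $H\succeq0$ for all $l$. For large $l$, the matrix $D=\operatorname{diag}(B,I)$ is uniformly positive definite, and the normal step $d^c=-D^{-1}Rr$ satisfies Assumption 4.2(3). With this step,

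$$\|x+d_x-x^*\|=O\big(\|e\|^2+\rho+\|\rho u\|+\|\kappa\|\big).$$

In particular, the step is quadratically convergent if

$$\rho_l(1+\|u_l\|)\le\|A(x_l)c(x_l)_+\|^4. \tag{5.5}$$

If no constraint vanishes at $x^*$, the exponent $2$ suffices.

*Proof.* The limit of $B$ is positive definite by $H^*\succeq0$ and Assumption 5.1(4). We have $(R^Td)_i=\nu_ia_i^Td_x-(1-\nu_i)\rho d_{ui}$. For $\rho\le1$, convexity of the square thus gives $\|R^Td\|^2\le d^TDd$ for every $d$. Hence

$$\|r\|^2-\|r+R^Td^c\|^2\ge (d^c)^TDd^c\ge\|Rr\|^2/\|D\|,$$

which yields Assumption 4.2(3).

Let $\epsilon'=\rho+\|v\|+\|\kappa\|$, and write $\Gamma(d)=\rho\nabla f+A\lambda+Bd_x+ANd_v$. Since $Bd_x^c=-ANr$, $d_v^c=O(\rho^2)$ and $\lambda-Nr=\kappa+Nv$, we have $\Gamma(d^c)=O(\epsilon')$. As $M\succeq B$, Lemma 3.1 gives $d_x-d_x^c=O(\epsilon')$. Comparing $\Gamma(d)=0$ with $\Gamma(d^c)$ then gives $ANd_v=O(\epsilon')$, so $ANh=O(\epsilon')$.

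The first row of (5.1) is $Be^++ANh=O(\epsilon)$, and the estimate follows. For the last two claims, use $A(x)c(x)_+=O(\|e\|)$ together with (2.1) or (5.4). ∎

Step 3 can enforce (5.5) whenever it lowers $\rho$ at a point where $Ac_+\ne0$.

## 6. Counterexamples

In the two runs below, $\omega=\frac12$, $\beta=1$ and $\theta<1$. Since $\|r\|_\infty>1$ at all iterates, $\beta$ is never lowered. Since $c>0$, the reset does nothing. Both are therefore runs of [5, Algorithm 3.4] as printed.

**6.1. A run without rapid detection.** Let $n=m=1$, $f=0$ and $c=1+x^2/2$. Let $H$ be the exact Hessian $\lambda$, clipped to $[\frac12,2]$. Take $d^c=-\tau Rr/(1+\|R\|^2)$ with $\tau\in[\frac14,\frac12]$. Solving $\Gamma(d)=0$ and $R^Td=R^Td^c$ gives

$$d_x=-x\,\frac{y-R^Td^c}{x^2+yH/\lambda}.$$

Start from $x_0\ne0$. In each iteration only countably many $\tau$ can lead to $x=0$, and we avoid them. Lower $\rho$ so that $\rho_l(1+|u_l|)\le x_l^4$.

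For a single stage, the second paragraph of the proof of Lemma 4.4 uses only lower bounds for $f$ and $c$. So $r$ is bounded, hence so is $x$, and Assumption 4.2 holds. The proof of Theorem 4.5 shows that every limit point of $\{x_l\}$ is infeasible stationary or degenerate. Thus $x_l\to0$.

At $z_l$ we have $\lambda,\nu,r\to1$, so $H$ is eventually exact. Also $y=O(x_l^4)$ and $R^Td^c=-\tau x_l^2(1+o(1))$. Therefore

$$x_l+d_x=(1-\tau+o(1))\,x_l .$$

All hypotheses of [5, Theorem 5.12] hold, with $S=\emptyset$ and $H^*=1$, and so do (a) and (b). Yet the step is not superlinear.

Single steps show that the other added conditions cannot be deleted from Theorems 5.3 and 5.4. In each case let $x\downarrow0$, solve $\Gamma(d)=0$ with the stated side conditions, and put $d^c=d$.

- For (a), use the problem above with $\rho=x^4$, $v=\sqrt x$ and $h=0$. Then $e^+\sim x^{3/2}$.
- For (b), add the constraint $c_2=x$, and take $u=0$, $\rho=2x^2$, $h_1=0$ and $\hat r=0$. Then $\lambda_2=2x$, $\nu_2=\frac23$ and $e^+\sim-\frac43x$.
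- For Theorem 5.3, take $f=x^2/2$, $c=x$, $u=0$, $\rho=1$, $\beta=2x^2$ and $\hat r=0$. Then $e^+=-\frac43x$.

**6.2. A run converging to a nonstationary point.** Subscripts now denote components. Take $\delta=0.01$ and the convex problem

$$f=-x_2-x_3,\qquad c=\big(2+x_1,\ \ 1-x_1+\tfrac12x_2^2,\ \ 2-x_1+\tfrac12x_3^2\big).$$

Suppose the inner algorithm starts with

$$x=(x_1,\tau,\tau),\qquad |x_1|\le0.1,\qquad \rho=\tau^3,\qquad \|v\|\le\tau. \tag{6.1}$$

For small $\tau>0$ we construct two iterations that reproduce this form with some $\tau'\le\tau^3$, while $x_1$ moves by at most $\tau^{0.1}$. All estimates are uniform as $\tau\to0$, and $\asymp$ means equality up to bounded positive factors.

*First iteration.* Here $y$ and $I-N$ are $O(\tau^3)$, and $\|Rr\|=1-3x_1+o(1)$. Let $\alpha$ be the largest power of $\delta$ not exceeding $\tau^{0.1}$, and put $d_x=(\frac13,-\tau/\alpha,-\tau/\alpha)$. A bar denotes a value at $z+\alpha d$. Choose $d_v$ as follows.

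- Set $d_{v2}=\alpha/\tau$.
- Choose $d_{v3}$ so that $\bar\nu_3\bar r_3=\bar c_1-\bar c_2-\rho$. This is possible because $\bar\nu_3\bar r_3=\bar\nu_3\bar c_3+\bar\kappa_3$ tends to $0$ as $\bar t_3\to-\infty$ and to $\bar c_3$ as $\bar t_3\to\infty$. Then $\bar\nu_3\in[\frac13,\frac23]$, so $\bar t_3=O(\sqrt\rho)$ and $\alpha d_{v3}=-c_3+o(1)$.
- Choose $d_{v1}$ so that $g_1-g_2-g_3=-\frac13$. Then $d_{v1}=d_{v2}+O(1/\alpha)$.

Now $-\rho\nabla f-Ag=d_x+o(1)$, so some symmetric $H=I+o(1)$ gives $\Gamma(d)=0$. Since $A^{-1}=O(1/\tau)$, the normal step

$$d^c=\big(d_x-(NA^T)^{-1}(I-N)d_v,\ 0\big)=(d_x+o(1),\ 0)$$

is bounded. It has $R^Td^c=R^Td=\frac13(1,-1,-1)+o(1)$. So $d$ solves (3.1), and

$$\|r\|^2-\|r+R^Td\|^2=\tfrac13-2x_1+o(1)>0.1 .$$

Thus Assumption 4.2(3) holds. Since $q(d)\le q(d^c)=O(1)$, the parameter $\xi$ stays bounded away from zero.

Along the search segment $\varphi=O(\tau^3\ln(1/\tau))=o(\alpha)$. Trial steps larger than $\alpha$ have $r_3\ge-v_3>100$ and are rejected. At $\alpha$ we have $\bar t_1,\bar t_2\asymp\tau^{-0.8}$, so $\bar y=O(\sqrt\rho)$ and $\bar r=r+\alpha R^Td+o(\alpha)$. This step is accepted.

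*Second iteration.* Drop the bars. Now $x_2=x_3=0$, so the only nonzero row of $A$ is $(1,-1,-1)$. Also $\lambda_1,\lambda_2\asymp\tau^{-0.8}$ and $\lambda_1-\lambda_2=O(1)$. For $i=1,2$, both $y_i$ and $1-\nu_i$ are $o(\rho)$. Consequently

$$ANr=(\rho+o(\rho),0,0),\qquad (I-N)r=(0,0,1-3x_1)+o(1).$$

Take $H=I$ and $d^c=-Rr/4$. Assumption 4.2(3) holds because $\|R\|\le2$. Moreover $\Delta\asymp\rho^2$, with $\Delta\le\|Rr\|^2/(4\|r\|)\le\rho^2/4$, and

$$q(d^c)=\tfrac14\kappa_3\rho\,(1+o(1)),\qquad \kappa_3=\sqrt{\rho\nu_3(1-\nu_3)}\ge0.47\sqrt\rho .$$

We have $\Gamma(d^c)=(O(1),-\rho,-\rho)$ and $M=\operatorname{diag}(1+\|\lambda\|^2/\rho,\,1,\,1)$. Lemma 3.1 and its proof give

$$q(d^c)-q(d)=O(\rho\tau^{1.6})=o(\rho^{3/2}),\qquad d_x=(O(\rho),\rho,\rho),\qquad d_v=O(1).$$

So $0.1\rho^{3/2}\le q(d)\le C\rho^{3/2}$. Step 2.2 therefore ends with $\xi\asymp\sqrt\rho$ and $\xi\le0.025\sqrt\rho$, and Step 3 lowers $\rho$.

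Whatever step size is accepted, the new point has $x_2=x_3=\tau'$ with $0<\tau'\le\tau^3$, and $v=O(\tau^{-0.8})$. The choice $\rho'=\tau'^3\le\xi\rho$ makes $\|v'\|\le\tau'$.

Start with $x_1=0$, $u=0$ and $\tau$ small. The total movement of $x_1$ is then below $0.1$, so (6.1) recurs forever and Assumption 4.2 holds. The iterates converge to an infeasible point $(x_1^*,0,0)$ with $|x_1^*|\le0.1$, at which

$$Ac_+=(3x_1^*-1,0,0)\ne0 .$$

This limit is neither an infeasible stationary point nor a singular stationary point, contrary to [5, Theorem 4.10]. It is degenerate, as Theorem 4.5 requires.

## 7. Conclusion

The convergence theory of this method rests on two relations. Estimate (4.3) describes what a failed penalty test reveals, and identity (5.1) describes one step near a limit point. They also locate the necessary corrections. The global conclusion of [5] holds for every threshold exponent above $1/2$ and can fail at $1/2$. Rapid detection requires the normal step to treat the violated constraints accurately, which the step of Theorem 5.5 does.

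## References

[1] P. Armand and N. N. Tran, *An augmented Lagrangian method for equality constrained optimization with rapid infeasibility detection capabilities*, J. Optim. Theory Appl., 181 (2019), 197–215.

[2] J. V. Burke, F. E. Curtis and H. Wang, *A sequential quadratic optimization algorithm with rapid infeasibility detection*, SIAM J. Optim., 24 (2014), 839–872.

[3] R. H. Byrd, F. E. Curtis and J. Nocedal, *Infeasibility detection and SQP methods for nonlinear optimization*, SIAM J. Optim., 20 (2010), 2281–2299.

[4] R. H. Byrd, J. C. Gilbert and J. Nocedal, *A trust region method based on interior point techniques for nonlinear programming*, Math. Program., 89 (2000), 149–185.

[5] Y.-H. Dai, X.-W. Liu and J. Sun, *A primal-dual interior-point method capable of rapidly detecting infeasibility for nonlinear programs*, arXiv:1807.02900 (2018). All statements and numbers cited refer to this version.

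[6] X.-W. Liu and Y.-H. Dai, *A globally convergent primal-dual interior-point relaxation method for nonlinear programs*, Math. Comp., 89 (2020), 1301–1329. Numbering as in arXiv:1807.02959.

[7] X.-W. Liu, Y.-H. Dai and Y.-K. Huang, *A primal-dual interior-point relaxation method with global and rapidly local convergence for nonlinear programs*, arXiv:2007.10803.

[8] J. Nocedal and S. J. Wright, *Numerical Optimization*, Springer, New York, 1999.

[9] L. Qi, D. Sun and G. Zhou, *A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities*, Math. Program., 87 (2000), 1–35.
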